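# A complexity result for inside points of compact convex sets in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Castellani and Giuli for quasiequilibrium problems rests on Michael's inside points and on the associated class $\mathcal D(\mathbb X)$ of convex sets. We prove optimal lower bounds for the descriptive complexity of both notions in the compact setting. The relative algebraic interior of a compact convex set is $F_\sigma$ and its quasi relative interior is $G_\delta$. In contrast, for a Poulsen simplex, and hence for a Baire-typical compact convex subset of any infinite-dimensional Banach space, the inside points form a complete coanalytic set. Among the relatively open convex subsets of such a simplex, membership in $\mathcal D(\mathbb X)$ is complete $\mathbf\Pi^1_2$. As a by-product, the equilibrium states of continuous potentials on the full two-shift form a complete analytic, hence non-Borel, set.

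*Keywords:* Inside point; Closed face; Poulsen simplex; Coanalytic set; Quasiequilibrium problem; Equilibrium state

## 1. Introduction

Convex sets in infinite dimensions often have no interior, and several substitutes are in use. One of them is due to Michael [16]. A point of a closed convex subset $C$ of a Banach space $\mathbb X$ is an *inside point* if it lies in no proper closed face of $C$. Writing $I(C)$ for the set of these points, one defines

$$\mathcal D(\mathbb X)=\{D\subseteq\mathbb X: D\text{ is convex and } I(\operatorname{cl}D)\subseteq D\}.$$

Michael proved that, for separable $\mathbb X$, a lower semicontinuous map on a metric space with nonempty values in $\mathcal D(\mathbb X)$ has a continuous selection. Castellani and Giuli [5] derived from this an existence theorem for quasiequilibrium problems on compact convex sets, and later carried the method to metric vector spaces [6].

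The paper [5] also studies the hypothesis itself. It compares inside points with the relative interior, the relative algebraic interior and the quasi relative interior, obtaining

$$\operatorname{ri}(C)\subseteq\operatorname{icr}(C)\subseteq I(C)\subseteq\operatorname{qri}(C),\tag{1}$$

with equality throughout when $\operatorname{ri}(C)\ne\emptyset$. It further shows that $\mathcal D(\mathbb X)$ is stable under intersection with open convex subsets of $\mathbb X$.

Both neighbors of $I(C)$ in (1) are recognized by inspecting a single cone. It is natural to ask for a comparable test for inside points. It is equally natural to ask when a convex set which is open only relative to a compact convex set belongs to $\mathcal D(\mathbb X)$, because the level sets in the existence theorem are of this kind.

One obstacle has long been known: the closure of a face need not be a face [1]. Thus the closed face generated by a point may be larger than the closure of its minimal face, on which Díaz Millán and Roshchina [7] base their face relative interior. We are not aware of any earlier determination of the complexity of $I(C)$ or of $\mathcal D(\mathbb X)$. The nearest result we know is Kaufman's theorem [12] that the norm-attaining functionals of a suitably renormed space form a non-Borel set.

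Our purpose is to show that neither question has a simple answer. Let $P\subseteq\mathbb X$ be a Poulsen simplex, that is, a Choquet simplex with more than one point whose extreme points are dense. We prove the following.

- The set $I(P)$ is complete coanalytic, so it has no Borel or analytic description. Reaching $P$ from an inside point by alternately forming faces and closures can take any countable ordinal number of steps (Theorem 3.3).
- Let $M$ be a compact metric space, and let $K:M\rightrightarrows P$ range over the maps with open graph and nonempty convex values. The sets $\{t:K(t)\in\mathcal D(\mathbb X)\}$ are exactly the $\mathbf\Pi^1_2$ subsets of $M$ (Theorem 3.4).

These are lower bounds for every equivalent reformulation of the hypothesis in [5]. They are not examples of problems without solutions.

Section 2 contains the matching upper bounds and shows that, in infinite dimensions, a typical compact convex set is a Poulsen simplex. Section 3 contains the lower bounds and an application to equilibrium states.

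We now fix the notation. The space $\mathbb X$ is a real Banach space with dual $\mathbb X^*$. A convex subset $\Phi$ of a convex set $C$ is a *face* if it contains the endpoints of each segment of $C$ whose relative interior it meets. We write $\operatorname{face}(A)$ for the smallest face containing $A$, and $\operatorname{ext}C$ for the set of extreme points. A point $x\in C$ lies in $\operatorname{icr}(C)$ if $\operatorname{cone}(C-x)$ is a linear subspace, and in $\operatorname{qri}(C)$ if the closure of this cone is one. For compact $C$, the nonempty closed subsets of $C$ form a compact space $\mathcal H(C)$ under the Hausdorff distance. The set of fixed points of a set-valued map $K$ is $\operatorname{fix}K$.

For descriptive set theory we follow [13]. In Polish spaces, *analytic* sets are continuous images of Borel sets, and *coanalytic* sets are their complements. The $\mathbf\Sigma^1_2$ sets are continuous images of coanalytic sets, and the $\mathbf\Pi^1_2$ sets are their complements. Let $\Delta=\{0,1\}^{\mathbb N}$, where $\mathbb N=\{0,1,\dots\}$. A set in one of these four classes is *complete* if every subset of $\Delta$ in that class is its preimage under a continuous map. A complete set does not belong to the complementary class, and in particular it is not Borel.

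## 2. Inside points of compact convex sets

We start with the upper bounds.

**Theorem 2.1.** *Let $C\subseteq\mathbb X$ be nonempty, compact and convex.*

(i) *The set $\operatorname{icr}(C)$ is $F_\sigma$ and the set $\operatorname{qri}(C)$ is $G_\delta$.*

(ii) *The set $\{(L,x)\in\mathcal H(C)\times C: L\text{ is convex and }x\in I(L)\}$ is coanalytic. In particular, $I(C)$ is coanalytic.*

(iii) *If $M$ is a Polish space and $K:M\rightrightarrows C$ is lower semicontinuous with Borel graph and nonempty convex values, then $\{t\in M:K(t)\in\mathcal D(\mathbb X)\}$ is $\mathbf\Pi^1_2$.*

**Proof.** (i) The closed sets $\{x\in C:x+4^{-n}(x-C)\subseteq C\}$, $n\ge1$, are contained in $\operatorname{icr}(C)$. Suppose that a point of $\operatorname{icr}(C)$, which we may take to be $0$, lies in none of them. Choose $y_n\in C$ with $-4^{-n}y_n\notin C$ and put $y=\sum_{n\ge1}2^{-n}y_n\in C$. There is $t\in(0,1]$ with $-ty\in C$. Since also $t(y-2^{-n}y_n)\in C$, the midpoint $-t2^{-n-1}y_n$ belongs to $C$. For large $n$ this gives $-4^{-n}y_n\in C$, a contradiction.

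By [4, Proposition 2.8], a point $x\in C$ is outside $\operatorname{qri}(C)$ exactly when it maximizes on $C$ some $x^*$ with $\|x^*\|\le1$ which is not constant on $C$. The restrictions to $C$ of the dual unit ball form a compact set in the uniform norm. Hence, for each $n$, the points admitting such an $x^*$ with oscillation at least $1/n$ on $C$ form a closed set.

(ii) The pairs $(L,\Phi)$ of convex sets with $\Phi\subseteq L$ form a closed subset of $\mathcal H(C)^2$. For such a pair, $\Phi$ fails to be a face of $L$ exactly when, for some $n$, there are $p,q\in L$ and $t\in[1/n,1-1/n]$ with

$$tp+(1-t)q\in\Phi\quad\text{and}\quad\operatorname{dist}(p,\Phi)\ge1/n.$$

For fixed $n$ this is a closed condition, by compactness. So the triples $(L,\Phi,x)$ in which $\Phi$ is a proper closed face of $L$ containing $x$ form a Borel set. Its projection on the coordinates $(L,x)$ is analytic. The set in (ii) is the complement of this projection in the closed set $\{(L,x):L\text{ convex},\ x\in L\}$.

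(iii) The Borel sets of $\mathcal H(C)$ are generated by the families $\{L:L\cap U\neq\emptyset\}$ with $U$ open. Therefore $t\mapsto\operatorname{cl}K(t)$ is a Borel map, and by (ii) the set

$$\{(t,y):y\in I(\operatorname{cl}K(t)),\ y\notin K(t)\}$$

is coanalytic. Its projection on $M$ is $\{t:K(t)\notin\mathcal D(\mathbb X)\}$. □

The closed face generated by a point can be built from below. For $x$ in a compact convex set $C$, define by transfinite recursion

$$F_\alpha(x)=\operatorname{cl}\operatorname{face}\Big(\{x\}\cup\bigcup_{\beta<\alpha}F_\beta(x)\Big).$$

These closed sets increase, so they stabilize at a countable ordinal. The final set is a face, and it is contained in every closed face containing $x$. Thus $x\in I(C)$ if and only if $F_\alpha(x)=C$ for some countable $\alpha$.

**Definition 2.1.** The *rank* of $x\in I(C)$ is the least ordinal $\alpha$ such that $F_\alpha(x)=C$.

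The points of rank $0$ form the face relative interior of [7].

Recall that a compact convex set $P\subseteq\mathbb X$ is a *Choquet simplex* if each $y\in P$ is the barycenter of exactly one probability measure $\mu_y$ carried by the $G_\delta$ set $\operatorname{ext}P$ (see [17]). By uniqueness, the map $y\mapsto\mu_y$ preserves finite and countable convex combinations. The first simplex with dense extreme points was constructed by Poulsen [18], and all Poulsen simplices are affinely homeomorphic [15].

**Example 2.1.** Let $\sigma$ be the shift on $Y=\{0,1\}^{\mathbb Z}$. The invariant probability measures form a Choquet simplex $\mathcal M_\sigma$ in the weak$^*$ topology, whose extreme points are the ergodic measures [17]. The invariant measures carried by single periodic orbits are ergodic and dense [19]. If $(g_k)$ is dense in the unit ball of $\mathcal C(Y)$, the map $\mu\mapsto(2^{-k}\int g_k\,d\mu)_k$ identifies $\mathcal M_\sigma$ with a Poulsen simplex in $\ell_2$.

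Klee [14] showed that a typical compact convex set in infinite dimensions has dense extreme points. The following refinement may be known to specialists, and we include a proof.

**Theorem 2.2.** *Let $\mathbb X$ be infinite dimensional. In the complete metric space of its nonempty compact convex subsets, with the Hausdorff distance, the Poulsen simplices contain a dense $G_\delta$ set.*

**Proof.** For $\varepsilon>0$, let $\mathcal W_\varepsilon$ consist of the compact convex sets $C$ with more than one point such that:

(a) every point of $C$ is within $\varepsilon$ of $\operatorname{ext}C$;

(b) for any probability measures $\mu,\nu$ on $C$ with the same barycenter, there is a probability measure $\lambda$ on $C$ with

$$\max\Big\{\int\varphi\,d\mu,\int\varphi\,d\nu\Big\}\le\int\varphi\,d\lambda+\varepsilon\tag{2}$$

for all convex $1$-Lipschitz functions $\varphi:\mathbb X\to\mathbb R$.

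Suppose $C\in\bigcap_k\mathcal W_{1/k}$. Its extreme points are dense. Let $\mu,\nu$ be carried by $\operatorname{ext}C$ and have the same barycenter. A weak$^*$ cluster point $\lambda$ of the measures given by (b) satisfies (2) with $\varepsilon=0$. By scaling and uniform approximation, it does so for all continuous convex functions on $C$. Measures carried by $\operatorname{ext}C$ are maximal in the order defined by these functions [17], so $\mu=\lambda=\nu$. Hence $C$ is a Poulsen simplex. It remains to prove that each $\mathcal W_\varepsilon$ has dense interior.

Consider the sets $Q=\operatorname{conv}V$, where $V$ is finite, affinely independent, has at least two points, and every point of $Q$ is within $\varepsilon/2$ of $V$. These sets are dense. Indeed, given $C$ and $0<\eta\le\varepsilon/6$, take a finite $\eta$-net of $C$, listing a point twice if necessary. Since $\mathbb X$ is infinite dimensional, moving each point by less than $\eta$ produces an affinely independent set $V$. Then $Q$ is within Hausdorff distance $2\eta$ of $C$, and each point of $Q$ is within $3\eta$ of $V$.

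Fix such a $Q$ and let $C_n\to Q$. Each $v\in V$ is the unique maximizer on $Q$ of some $x^*\in\mathbb X^*$, and extreme points of $C_n$ maximizing $x^*$ converge to $v$. So for large $n$ the set $C_n$ has more than one point and satisfies (a).

Assume that (b) fails along a subsequence, with witnesses $\mu_n,\nu_n$. Since $Q\cup\bigcup_nC_n$ is compact, we may suppose that they converge weak$^*$ to measures $\mu,\nu$ on $Q$ with a common barycenter $x$. The barycentric coordinates of $x$ define a measure $\lambda$ on $V$. It satisfies (2) with $\varepsilon=0$, because a convex function on $Q$ lies below its affine interpolation at the vertices. Move the atoms of $\lambda$ to nearest points of $C_n$, obtaining $\lambda_n\to\lambda$. Weak$^*$ convergence of probability measures on a compact metric space is uniform on $1$-Lipschitz functions. Hence $\mu_n,\nu_n,\lambda_n$ satisfy (2) for large $n$, a contradiction. □

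## 3. The complexity result

We use two classical theorems. A *tree* is a set of finite sequences of natural numbers which is closed under initial segments. A *branch* is an infinite sequence all of whose finite initial segments are in the tree. Families of subsets of a countable set carry the product topology. For the first theorem see [13, Sections 25 and 27], and for the second see [8].

**Theorem 3.1** *(Tree representation). For every coanalytic $E\subseteq\Delta$ there is a continuous map $\xi\mapsto T_\xi$ from $\Delta$ to the trees such that $\xi\in E$ if and only if $T_\xi$ has no branch.*

**Theorem 3.2** *(Edwards separation). Let $\varphi\le\psi$ be real functions on a Choquet simplex, with $\varphi$ and $-\psi$ convex and upper semicontinuous. Then $\varphi\le a\le\psi$ for some continuous affine function $a$.*

All our lower bounds come from one configuration of extreme points. Fix a Poulsen simplex $P\subseteq\mathbb X$, a set $V\subseteq\operatorname{ext}P$ which is dense in $P$, a nonempty relatively open set $U\subseteq P$, and a point $o\in V\cap U$.

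Let $S$ be the set of nonempty finite sequences of natural numbers. The *children* of $s\in S$ are the sequences $s^\frown n$ obtained by appending $n\in\mathbb N$. The sequences of length one are called *roots*. Choose numbers $\varepsilon_s>0$ whose sum $\varepsilon=\sum_{s\in S}\varepsilon_s$ is less than $1$ and so small that $U$ contains all points of $P$ within $\varepsilon\operatorname{diam}P$ of $o$.

Now choose pairwise distinct points $e_s\in V\setminus\{o\}$ such that the points indexed by roots are dense in $P$ and

$$\|e_{s^\frown n}-b_s\|\le\varepsilon_{s^\frown n},\qquad\text{where } b_s=o+\varepsilon_s(e_s-o).\tag{3}$$

This is done by recursion along an enumeration of $S$ in which every sequence precedes its children, taking the point of the $n$-th root in the $n$-th member of a base of nonempty open sets. Each step is possible because every nonempty open subset of $P$ contains infinitely many points of $V$.

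For $A\subseteq S$ put

$$\begin{aligned}
A'&=A\cup\{s\in S:\text{infinitely many children of }s\text{ are in }A\},\\
G(A)&=\{y\in P:\mu_y\text{ is carried by }\{o\}\cup\{e_s:s\in A\}\},\\
x(A)&=o+\sum_{s\in A}\varepsilon_s^2(e_s-o).
\end{aligned}$$

Since $y\mapsto\mu_y$ is affine, $G(A)$ is a face. It consists of the countable convex combinations of $o$ and the $e_s$ with $s\in A$. It is proper, because $\operatorname{ext}P$ is uncountable, being a dense $G_\delta$ in a compact space without isolated points.

The map $A\mapsto x(A)$ is continuous with values in $U$. It is injective by uniqueness of the representing measure. Every face containing $x(A)$ contains $o$ and all $e_s$ with $s\in A$, since these points occur with positive weights.

**Lemma 3.1.** *Let $A\subseteq S$.*

(i) *Every face containing $\operatorname{cl}G(A)$ contains $e_s$ for all $s\in A'$.*

(ii) *If $A$ contains all roots, then $\operatorname{cl}G(A)=P$.*

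(iii) *If $A$ contains only finitely many roots, then $\operatorname{cl}G(A)\subseteq G(A')\neq P$.*

**Proof.** If infinitely many children of $s$ are in $A$, then $b_s\in\operatorname{cl}G(A)$ by (3). Since $b_s$ lies in the open segment joining $o$ and $e_s$, we obtain (i). Assertion (ii) holds because the points indexed by roots are dense.

For (iii), we show that the countable set

$$W=\{o\}\cup\{e_s:s\in A\}\cup\{b_s:s\in A'\}$$

is compact. Any sequence of distinct points $b_s$ converges to $o$. As $A$ has only finitely many roots, it remains to consider distinct points $e_{s_k{}^\frown n_k}$ with $s_k{}^\frown n_k\in A$. By (3), their distance from $b_{s_k}$ tends to zero. Along a subsequence, the $s_k$ are either pairwise distinct or all equal to some $s$. In the first case the limit is $o$. In the second case $s\in A'$ and the limit is $b_s$.

Consequently every point of the closed convex hull of $W$ is the barycenter of a probability measure on $W$. It is therefore a countable convex combination of points of $W\subseteq G(A')$, and belongs to $G(A')$. This closed convex hull contains $\operatorname{cl}G(A)$. □

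**Lemma 3.2.** *For every coanalytic $E\subseteq\Delta$ there is a continuous injective map $\xi\mapsto A_\xi$ from $\Delta$ to the subsets of $S$ with the following properties.*

(i) *If $\xi\in E$, then $x(A_\xi)\in I(P)$.*

(ii) *If $\xi\notin E$, then there is $R\supseteq A_\xi$ such that $G(R)$ is a proper closed face of $P$.*

**Proof.** Let $T_\xi$ be given by Theorem 3.1. Write $t\le s$ when $t$ and $s$ have the same length and $t_i\le s_i$ for every $i$. If $s\in S$ has a nonzero entry, declare

$$s\in A_\xi\iff\text{there is no }t\in T_\xi\text{ with }t\le s.$$

Put the sequence of $k+1$ zeros in $A_\xi$ exactly when $\xi_k=1$. This last rule makes the map injective. The map is continuous because only finitely many $t$ satisfy $t\le s$.

(i) Let $\xi\in E$, let $\Phi$ be a closed face containing $x(A_\xi)$, and set $Z=\{s:e_s\in\Phi\}$. Then $A_\xi\subseteq Z$ and $\operatorname{cl}G(Z)\subseteq\Phi$, so $Z'=Z$ by Lemma 3.1(i).

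Suppose $Z\ne S$. Each sequence outside $Z$ has only finitely many children in $Z$, so it has a child outside $Z$ with nonzero last entry. Iterating, we get $\gamma\in\mathbb N^{\mathbb N}$ whose initial segment $\gamma|k$ of length $k$ has a nonzero entry and lies outside $A_\xi$, for all large $k$. Thus

$$\{t\in T_\xi:t\le\gamma|k\text{ for some }k\}$$

is an infinite, finitely branching tree. By König's lemma it has a branch, which contradicts $\xi\in E$. Hence $Z=S$, and $\Phi=P$ by Lemma 3.1(ii).

(ii) Let $\beta$ be a branch of $T_\xi$ and put

$$R=\{s\in S:s_i\le\beta_i\text{ for at least one index }i\text{ of }s\}.$$

A sequence outside $R$ has nonzero entries and dominates an initial segment of $\beta$. So $A_\xi\subseteq R$. The set $R$ has only finitely many roots, and a sequence outside $R$ has only finitely many children in $R$. Therefore $R'=R$, and Lemma 3.1(iii) shows that $G(R)$ is closed and proper. □

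**Theorem 3.3.** *Let $P\subseteq\mathbb X$ be a Poulsen simplex and $U\subseteq P$ a nonempty relatively open set.*

(i) *For every coanalytic $E\subseteq\Delta$ there is a homeomorphic embedding $j:\Delta\to U$ with $j^{-1}(I(P))=E$. In particular, $I(P)$ is complete coanalytic and $I(P)\cap U$ is not Borel.*

(ii) *Every countable ordinal is the rank of some point of $I(P)\cap U$.*

**Proof.** For (i), take $j(\xi)=x(A_\xi)$ and apply Lemma 3.2 and Theorem 2.1(ii).

For (ii), given $A\subseteq S$, define $A^\alpha=A\cup\bigcup_{\beta<\alpha}(A^\beta)'$. We claim that

$$F_\alpha(x(A))=\operatorname{cl}G(A^\alpha)\tag{4}$$

whenever every $A^\beta$ with $\beta<\alpha$ has only finitely many roots. Argue by induction, and consider the face generated by $x(A)$ and the sets $F_\beta(x(A))=\operatorname{cl}G(A^\beta)$, $\beta<\alpha$. By Lemma 3.1(i) it contains $o$ and every $e_s$ with $s\in A^\alpha$. By Lemma 3.1(iii) it is contained in the face $G(A^\alpha)$. Taking closures gives (4).

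Call the least $\alpha$ with $s\in A^\alpha$, if there is one, the *entry time* of $s$. It depends only on which extensions of $s$, including $s$ itself, belong to $A$. If $s\notin A$ and its children have entry times $\alpha_0\le\alpha_1\le\cdots$, then $s$ has entry time $(\sup_n\alpha_n)+1$.

Call an ordinal *nonlimit* if it is zero or a successor. Every countable ordinal is the supremum of a nondecreasing sequence of nonlimit ordinals. By induction, any $s$ can therefore be given any countable nonlimit entry time through a suitable choice of $A$ on its extensions. For time $0$, put $s$ in $A$. For time $\delta+1$, leave $s$ out and give its children nondecreasing nonlimit times with supremum $\delta$.

Now fix a countable $\alpha$. If $\alpha$ is nonlimit, give every root the entry time $\alpha$. Otherwise give the roots nonlimit entry times increasing strictly to $\alpha$. In both cases $A^\beta$ has only finitely many roots for $\beta<\alpha$, while $A^\alpha$ has all of them. By (4) and Lemma 3.1, the point $x(A)$ has rank $\alpha$. □

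By Theorem 2.2, these conclusions hold for a typical compact convex set in every infinite-dimensional Banach space.

The sets in (1) coincide when $\operatorname{ri}(C)\neq\emptyset$. The weaker assumption $\operatorname{icr}(C)\ne\emptyset$ does not even make $I(C)$ Borel.

**Example 3.1.** Let $\mathbb X$ be infinite dimensional. Take a Poulsen simplex $P$ in a closed hyperplane not containing $0$, and put $C=\operatorname{conv}(P\cup-P)$. This set is compact and symmetric, so $0\in\operatorname{icr}(C)$. Fix $r\in\operatorname{ext}P\setminus G(S)$. For $E$ and $A_\xi$ as in Lemma 3.2, set $y_\xi=\frac12(x(A_\xi)-r)$.

If $\xi\in E$, a closed face of $C$ containing $y_\xi$ contains $x(A_\xi)$ and $-r$. Its intersection with $P$ is a closed face of $P$, hence equals $P$. So it contains $\frac12(r-r)=0$ and equals $C$.

If $\xi\notin E$, take $R$ from Lemma 3.2(ii). Theorem 3.2, applied to $\varphi=2\cdot\mathbf 1_{G(R)}-1$ and $\psi=1-2\cdot\mathbf 1_{\{r\}}$, gives a continuous affine $a:P\to[-1,1]$ with $a=1$ on $G(R)$ and $a(r)=-1$. Extend $a$ linearly to the span of $P$. The extension is continuous on $C$, because $(\lambda,p,q)\mapsto\lambda p-(1-\lambda)q$ is a quotient map from $[0,1]\times P\times P$ onto $C$. Since $a\le1$ on $C$, the set $\{y\in C:a(y)=1\}$ is a proper closed face containing $y_\xi$.

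Thus $y_\xi\in I(C)$ exactly when $\xi\in E$, and $I(C)$ is complete coanalytic.

We turn to $\mathcal D(\mathbb X)$. Here we need to remove the points $x(A)$ from $P$ while keeping the remainder both convex and relatively open. For $A\subseteq S$ put

$$N(A)=\Big\{o+\sum_{s\in A}\tau_s\varepsilon_s(e_s-o):\ \tau_s\ge0,\ \sum_{s\in A}\tau_s\le1\Big\}.$$

**Lemma 3.3.** *We have $x(A)\in N(A)\subseteq G(A)\cap U$. The set $P\setminus N(A)$ is convex and contains $\operatorname{ext}P\setminus\{o\}$. The map $A\mapsto N(A)$ is continuous with values in $\mathcal H(P)$.*

**Proof.** The choice $\tau_s=\varepsilon_s$ gives $x(A)$, and the inclusion is immediate. Define $w:\operatorname{ext}P\to[0,\infty]$ by $w(o)=0$, $w(e_s)=1/\varepsilon_s$ for $s\in A$, and $w=\infty$ elsewhere. Then

$$P\setminus N(A)=\Big\{y\in P:\int w\,d\mu_y>1\Big\}.$$

This set is convex because $y\mapsto\mu_y$ is affine, and it contains every extreme point other than $o$.

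The admissible families $(\tau_s)$ form a compact subset of $[0,1]^A$ on which the series converges uniformly, so $N(A)$ is compact. Finally, the Hausdorff distance between $N(A_1)$ and $N(A_2)$ is at most $\operatorname{diam}P\cdot\sum_{s\in A_1\triangle A_2}\varepsilon_s$. □

**Theorem 3.4.** *Let $P\subseteq\mathbb X$ be a Poulsen simplex and $M$ a nonempty compact metric space. For $B\subseteq M$ the following are equivalent.*

(a) *The set $B$ is $\mathbf\Pi^1_2$.*

(b) *$B=\{t:K(t)\in\mathcal D(\mathbb X)\}$ for some lower semicontinuous $K:M\rightrightarrows P$ with Borel graph and nonempty convex values.*

(c) *$B=\{t:K(t)\in\mathcal D(\mathbb X)\}$ for some $K:M\rightrightarrows P$ whose graph is open in $M\times P$ and whose values are convex and dense in $P$.*

*When $M=P$, the map in* (c) *can be chosen with $\operatorname{fix}K=P$.*

**Proof.** Clearly (c) implies (b), and (b) implies (a) by Theorem 2.1(iii).

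Assume (a) and take a continuous surjection $q:\Delta\to M$. The $\mathbf\Sigma^1_2$ set $q^{-1}(M\setminus B)$ is the projection on the first factor of a coanalytic set $E\subseteq\Delta\times\Delta$. With $p(\zeta,\eta)=q(\zeta)$ we have $p(E)=M\setminus B$. Since $\Delta\times\Delta$ is homeomorphic to $\Delta$, Lemma 3.2 provides sets $A_\xi$ for $\xi\in\Delta\times\Delta$. Define

$$K(t)=P\setminus\bigcup_{\xi\in p^{-1}(t)}N(A_\xi).\tag{5}$$

By Lemma 3.3, the set $\{(\xi,y):y\in N(A_\xi)\}$ is compact. Its image under $(\xi,y)\mapsto(p(\xi),y)$ is the complement of the graph of $K$, so this graph is open. Each $K(t)$ is an intersection of convex sets and contains $\operatorname{ext}P\setminus\{o\}$. Hence it is convex and dense in $P$.

It follows that $K(t)\in\mathcal D(\mathbb X)$ if and only if no $N(A_\xi)$ with $p(\xi)=t$ meets $I(P)$. If $\xi\in E$, then $N(A_\xi)$ contains the inside point $x(A_\xi)$. If $\xi\notin E$, then $N(A_\xi)\subseteq G(A_\xi)$ lies in a proper closed face. So $K(t)\in\mathcal D(\mathbb X)$ exactly when $t\notin p(E)$, that is, when $t\in B$. Notice also that $K(t)\supseteq P\setminus U$ for every $t$.

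Finally, let $M=P$. Choose disjoint nonempty relatively open sets $U_1,U_2\subseteq P$. The compact sets $M_i=P\setminus U_i$ cover $P$. Apply the construction to $M_i$, $B\cap M_i$ and $U_i$, obtaining maps $K_i$ with $t\in K_i(t)$ for all $t\in M_i$. Put

$$K(t)=\bigcap\{K_i(t):t\in M_i\}.$$

The complement of the graph of $K$ is a union of two compact sets. Each $K(t)$ is convex, contains $t$, and omits at most two extreme points, so it is dense. It contains $I(P)$ exactly when $t\in B$. □

In the last case $K$ is lower semicontinuous, has nonempty convex values and has a closed fixed point set. The one remaining assumption on the constraint map in [5, Theorem 3.3] then holds on an arbitrarily prescribed $\mathbf\Pi^1_2$ set.

**Corollary 3.1.** *Let $P\subseteq\mathbb X$ be a Poulsen simplex.*

(i) *The family $\{N\in\mathcal H(P):N\ne P,\ P\setminus N\in\mathcal D(\mathbb X)\}$ is complete $\mathbf\Pi^1_2$.*

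(ii) *For every countable ordinal $\alpha$, some dense, relatively open, convex subset of $P$ contains all inside points of rank less than $\alpha$ and does not belong to $\mathcal D(\mathbb X)$.*

**Proof.** (i) The set $P\setminus N$ fails to be convex exactly when, for some $n$, the set $N$ meets a segment of $P$ whose endpoints are at distance at least $1/n$ from $N$. This is a closed condition for each $n$. So the sets $N\neq P$ with convex complement form a $G_\delta$ subset of $\mathcal H(P)$. Theorem 2.1(iii), applied on this subset to $N\mapsto P\setminus N$, gives the upper bound.

For completeness, use (5) with $M=\Delta$ and $q$ the identity. The map $t\mapsto\bigcup_{\eta\in\Delta}N(A_{(t,\eta)})$ is continuous by Lemma 3.3 and uniform continuity. The preimage of our family under this map is $B$.

(ii) Take $A$ such that $x(A)$ has rank $\alpha$. If $y\in N(A)\subseteq G(A)$, then $F_0(y)\subseteq\operatorname{cl}G(A)=F_0(x(A))$, and by induction $F_\beta(y)\subseteq F_\beta(x(A))$ for all $\beta$. So $N(A)$ contains the inside point $x(A)$ but none of smaller rank. The set $P\setminus N(A)$ is as required. □

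Theorem 3.4 also has a set-theoretic consequence. Consider the assertion that $\{t:K(t)\in\mathcal D(\mathbb X)\}$ is Lebesgue measurable for every $K:[0,1]\rightrightarrows P$ with open graph and nonempty convex values. It is equivalent to the measurability of all $\mathbf\Pi^1_2$ subsets of $[0,1]$. This fails in Gödel's constructible universe, and holds under Martin's axiom with the negation of the continuum hypothesis [10, Chapters 25 and 26]. The assertion is therefore independent of ZFC, provided ZFC is consistent.

Our results show in particular that the intersection lemma [5, Lemma 2.2] does not extend to convex sets which are open only relative to a compact convex set. The proof of [5, Theorem 3.3] invokes it for the level sets $\{y\in C:f(x,y)<0\}$, which are open only in this sense. The theorem itself is unaffected, as the following standard patching argument shows.

In the notation of that theorem, suppose that there is no solution. For $x_0\in\operatorname{fix}K$ choose $y_0\in K(x_0)$ with $f(x_0,y_0)<0$. Michael's theorem, applied after replacing $K(x_0)$ by $\{y_0\}$, gives a continuous selection $g_0$ of $K$ with $g_0(x_0)=y_0$. By the openness assumption, $f(x,g_0(x))<0$ for $x\in\operatorname{fix}K$ near $x_0$. A partition of unity yields a continuous selection $g$ of $K$ on $\operatorname{fix}K$ with $f(x,g(x))<0$ throughout. The map equal to $\{g(x)\}$ on the closed set $\operatorname{fix}K$ and to $K(x)$ elsewhere is lower semicontinuous with values in $\mathcal D(\mathbb X)$. It has a fixed point $x$ by [5, Corollary 3.1], and then $f(x,x)<0$, contrary to the hypotheses.

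Our last result concerns the simplex of Example 2.1. Let $h:\mathcal M_\sigma\to[0,\log2]$ be the entropy. A measure $\mu\in\mathcal M_\sigma$ is an *equilibrium state* of a potential $g\in\mathcal C(Y)$ if it maximizes $\nu\mapsto h(\nu)+\int g\,d\nu$ on $\mathcal M_\sigma$. The entropy is affine and upper semicontinuous. It vanishes on measures carried by the periodic points, and it is not identically zero [21].

We also use the known fact that every continuous affine function on $\mathcal M_\sigma$ has the form $\nu\mapsto\int g\,d\nu$ with $g\in\mathcal C(Y)$ (see [9,11]). Indeed, functions of this form are uniformly dense among the continuous affine ones. The averages $\frac1n\sum_{k<n}g\circ\sigma^k$ represent the same function as $g$, and their norms tend to $\max_\nu|\int g\,d\nu|$. So these functions form a space isometric to a quotient of $\mathcal C(Y)$, which is complete.

**Theorem 3.5.** *The measures in $\mathcal M_\sigma$ which are equilibrium states of at least one continuous potential form a complete analytic set.*

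**Proof.** The maximum of $h(\nu)+\int g\,d\nu$ depends continuously on $g$, and $h$ is upper semicontinuous. So the pairs $(\mu,g)$ in which $\mu$ is an equilibrium state of $g$ form a closed set, whose projection is analytic.

Carry out our construction with $P=\mathcal M_\sigma$, taking for $V$ the measures on single periodic orbits. Let $E\subseteq\Delta$ be coanalytic. It suffices to prove that $x(A_\xi)$ is an equilibrium state exactly when $\xi\notin E$.

The equilibrium states of a given $g$ form a closed face. This face is proper, since otherwise $h$ would be continuous, whereas it vanishes on a dense set without vanishing everywhere. Hence no inside point is an equilibrium state, and this settles the case $\xi\in E$.

If $\xi\notin E$, then $x(A_\xi)$ belongs to a closed face $G(R)$. All members of $G(R)$ are carried by periodic points, so $h=0$ there. Apply Theorem 3.2 with $\varphi=h$ and with $\psi$ equal to $0$ on $G(R)$ and to $\log2$ elsewhere. We obtain a continuous affine $a\ge h$ vanishing on $G(R)$. Choose $g$ with $\int g\,d\nu=-a(\nu)$ for all $\nu$. Then $h(\nu)+\int g\,d\nu\le0$, with equality on $G(R)$. Thus $x(A_\xi)$ is an equilibrium state of $g$. □

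We close by comparing these results with earlier work. The operation $A\mapsto A'$ is the one underlying the sequential space $S_\omega$ of Arhangel'skiĭ and Franklin [2], and Uzcátegui [20] showed that this space gives rise to non-Borel sets. What is added here is its realization by faces in Lemma 3.1, together with the compact sets with convex complement of Lemma 3.3, which lift the lower bound to the second projective level. Natural complete sets at that level were found in harmonic analysis by Becker, Kahane and Louveau [3].

Kaufman's theorem [12] concerns the support points of a specially constructed dual ball. It does not by itself determine the inside points, since a functional which does not attain its norm may still lie in a proper closed face. Our conclusions concern closed faces and hold for a typical compact convex set. Finally, the use of faces and affine separation to realize prescribed measures as equilibrium states is found in Israel and Phelps [9] and Jenkinson [11]. Theorem 3.5 sets a limit to that approach: no Borel condition characterizes the measures that can be realized.
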